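# Sunny nonexpansive retractions and the divergence of general iterative methods in smooth uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the methods of Browder, Halpern and Jung in smooth Banach spaces whose norm need not be uniformly Gâteaux differentiable. We first prove that, in a smooth reflexive space with the Kadec–Klee property, every nonexpansive retract of a closed convex set is a sunny nonexpansive retract. Consequently, in a smooth uniformly convex space, the nonempty common fixed point set of any family of continuous pseudocontractive self-mappings of a closed convex set is a sunny nonexpansive retract.

The methods designed to compute this retraction can nevertheless diverge. We construct a uniformly convex norm on $\ell_2$, real analytic away from the origin, for which Browder's path of a nonexpansive mapping stays away from the unique fixed point. We also construct a uniformly convex space with a Fréchet differentiable norm in which weak convergence fails. There, every method that uses convex combinations with prescribed coefficients, and that finds the nearest fixed point in the Euclidean plane, fails to converge weakly for some nonexpansive mapping with fixed points.

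**MSC:** 47H09; 47H06; 47H10; 47J20; 47J25; 46B20

**Keywords:** sunny nonexpansive retraction; general iterative method; continuous pseudocontractive mapping; accretive mapping; variational inequality; Kadec–Klee property; uniformly Gâteaux differentiable norm

## 1 Introduction

Let $E$ be a real Banach space and $C$ a nonempty closed convex subset of $E$. The space is *smooth* if the limit

$$\lim_{t\to0}\frac{\|x+ty\|-\|x\|}{t}$$

exists for all unit vectors $x,y$. The norm is *Fréchet differentiable* if, for each $x$, the limit is uniform in $y$. It is *uniformly Gâteaux differentiable* if, for each $y$, the limit is uniform in $x$. In a smooth space, $Jx$ denotes the unique functional with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. The space has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. Uniformly convex spaces are reflexive and strictly convex, and they have this property.

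A mapping $F$ in a smooth space is *accretive* if $\langle Fx-Fy,J(x-y)\rangle\ge0$ on its domain. A mapping $T$ is *pseudocontractive* if $I-T$ is accretive; nonexpansive mappings are examples. The resolvents are

$$F_r=(I+rF)^{-1},\qquad T_r=\bigl(I+r(I-T)\bigr)^{-1},\qquad r>0.$$

A bounded linear operator $A$ is *strongly positive* with constant $\overline\gamma>0$ if $\langle Ax,Jx\rangle\ge\overline\gamma\|x\|^2$ for all $x$.

A set $K\subset C$ is a *nonexpansive retract* of $C$ if some nonexpansive mapping $Q:C\to K$ fixes every point of $K$. The retraction $Q$ is *sunny* if

$$Q\bigl(Qx+t(x-Qx)\bigr)=Qx$$

whenever $x\in C$, $t\ge0$ and $Qx+t(x-Qx)\in C$. In a Hilbert space, the sunny nonexpansive retractions are the metric projections.

For a nonexpansive mapping $T:C\to C$ with a fixed point and an anchor $u\in C$, Browder [1] and Halpern [2] introduced the schemes

$$x_t=tu+(1-t)Tx_t,\qquad 0<t<1, \tag{1.1}$$

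$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n,\qquad n\ge0. \tag{1.2}$$

In a Hilbert space, (1.1) converges strongly to the fixed point nearest to $u$ as $t\to0$. So does (1.2) under suitable conditions on $\{\alpha_n\}$; see [3].

Following Moudafi [4] and Marino and Xu [5], Jung [6] treated a continuous monotone mapping $F$ and a continuous pseudocontractive mapping $T$ by the general iterative methods

$$x_t=t(u+\gamma fx_t)+\bigl(I-t(I+\mu A)\bigr)T_{r_t}F_{r_t}x_t, \tag{1.3}$$

$$x_{n+1}=\alpha_n(u+\gamma fx_n)+\bigl(I-\alpha_n(I+\mu A)\bigr)T_{r_n}F_{r_n}x_n. \tag{1.4}$$

Here $A$ is self-adjoint and strongly positive, $f$ is a contraction with constant $k$, $\mu\ge0$, and $0<\gamma k<1+\mu\overline\gamma$. Suppose that the mappings act on a whole Hilbert space and that $\Omega=F^{-1}(0)\cap\operatorname{Fix}(T)$ is nonempty. Under his control conditions, both methods converge strongly to the solution $\widetilde x\in\Omega$ of

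$$\bigl\langle u+\gamma f\widetilde x-(I+\mu A)\widetilde x,\;J(p-\widetilde x)\bigr\rangle\le0,\qquad\forall p\in\Omega. \tag{1.5}$$

The Banach space theory of such methods rests on Reich's theorem [7]. In a uniformly smooth space, (1.1) converges strongly, and its limit defines a sunny nonexpansive retraction onto $\operatorname{Fix}(T)$. The conclusion persists in reflexive spaces with a uniformly Gâteaux differentiable norm and the fixed point property for nonexpansive mappings; see Takahashi and Ueda [8]. Morales and Jung [9] proved convergence of the path for continuous pseudocontractive mappings in this setting, and Shioji and Takahashi [10] derived convergence of (1.2). Kohlenbach and Sipoş [11] gave a quantitative version in uniformly convex and uniformly smooth spaces.

A recent preprint [12] asserts the fixed point property for all reflexive spaces. We do not use it, but it would leave uniform Gâteaux differentiability as the only further geometric hypothesis in the reflexive case.

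Sunny nonexpansive retractions are defined and unique in every smooth space [13, 14]. However, the general existence and convergence theorems known to us require uniform Gâteaux differentiability, weak continuity of a duality mapping, or compactness; see [15] for a survey of nonexpansive retracts. This leaves two questions, which to our knowledge have not been settled.

1. In a smooth uniformly convex space, is every nonempty fixed point set of a nonexpansive self-mapping of $C$ a sunny nonexpansive retract? In particular, does (1.5) have a solution?
2. Do (1.1)–(1.4) converge in every such space, at least when the norm is Fréchet differentiable?

The second question is natural because uniform convexity and Fréchet differentiability suffice for weak convergence of Mann's iteration [16].

In this paper we answer the first question affirmatively and the second negatively. Theorem 3.1 shows that nonexpansive retracts of closed convex sets are sunny nonexpansive retracts in every smooth reflexive space with the Kadec–Klee property. Theorem 3.2 gives uniformly convex spaces with Fréchet differentiable norms, arbitrarily close to $\ell_2$, in which strong convergence, and even weak convergence, fails. It applies to every convex method with prescribed coefficients that solves one test problem in the Euclidean plane. The usual construction of the retraction as the limit of (1.1) is therefore unavailable, although the retraction exists.

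Several earlier ideas enter the proofs. The compactness argument in Lemma 2.3 is Bruck's [17]. The use of a minimal initial speed comes from nonlinear semigroup theory [18], and Step 2 of Theorem 3.1 is a flow-invariance argument in the spirit of Brezis [19]. Lipschitz curves with no limiting direction were used by Kohlberg and Neyman [20] to construct nonexpansive mappings for which $T^nx/n$ diverges.

## 2 Preliminaries and lemmas

When $E$ is smooth, put $j(x)=Jx/\|x\|$ for $x\ne0$ and $j(0)=0$. The mapping $j$ is odd. Away from the origin it is the Gâteaux derivative of the norm and is norm-to-weak* continuous. Convexity of the norm gives

$$\|x\|+\langle y,j(x)\rangle\le\|x+y\|\le\|x\|+\langle y,j(x+y)\rangle,\qquad\forall x,y\in E. \tag{2.1}$$

We include the short proof of the first lemma because $K$ is not assumed convex.

**Lemma 2.1** ([13, 14]) *Let $E$ be smooth and $\emptyset\ne K\subset C$. For each $x\in C$, at most one point $p\in K$ satisfies*

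$$\langle x-p,J(q-p)\rangle\le0,\qquad\forall q\in K. \tag{2.2}$$

*A sunny nonexpansive retraction $Q:C\to K$ exists if and only if such a point exists for every $x\in C$. In that case $Qx=p$.*

*Proof* If $p,p'$ satisfy (2.2) for $x,x'$, respectively, then

$$\|p-p'\|^2\le\langle x-x',J(p-p')\rangle.$$

This proves uniqueness and nonexpansive dependence on $x$. For $x\in K$, the point $p=x$ satisfies (2.2). Also, (2.2) is preserved when $x$ is replaced by $p+t(x-p)$ with $t\ge0$. This proves sufficiency.

Conversely, a sunny nonexpansive retraction satisfies $\|Qx-q\|\le\|Qx-q+t(x-Qx)\|$ for $q\in K$ and $0\le t\le1$. For $q\ne Qx$, differentiation at $t=0$ gives (2.2). □

**Lemma 2.2** ([21]) *Let $T:C\to C$ be continuous and pseudocontractive, and let $r>0$. For each $x\in C$, the equation $z+r(z-Tz)=x$ has a unique solution $z=T_rx$ in $C$. The mapping $T_r$ is nonexpansive, and $\operatorname{Fix}(T_r)=\operatorname{Fix}(T)$.*

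For nonempty $K\subset C$, let $\mathcal N(K)$ be the set of nonexpansive mappings $C\to C$ that fix every point of $K$. This set contains $I$, is convex, and is closed under composition.

**Lemma 2.3** ([17]) *Let $E$ be reflexive.*

(i) *$\mathcal N(K)$ is compact in the topology of pointwise weak convergence.*

(ii) *If $E$ is strictly convex and $K\neq\emptyset$ is the common fixed point set of a family of nonexpansive self-mappings of $C$, then $K$ is a nonexpansive retract of $C$.*

*Proof* (i) Fix $z_0\in K$. By weak lower semicontinuity of the norm, $\mathcal N(K)$ is closed in the product of the weakly compact sets $\{y\in C:\|y-z_0\|\le\|x-z_0\|\}$, $x\in C$.

(ii) For $S\in\mathcal N(K)$, consider the nonempty compact set

$$\mathcal N_S=\{S'\in\mathcal N(K):\|S'x-z_0\|\le\|Sx-z_0\|\ \text{for all }x\in C\}.$$

If $S'\in\mathcal N_S$, then $\mathcal N_{S'}\subset\mathcal N_S$. By compactness and Zorn's lemma, one of these sets, say $\mathcal N_R$, is minimal.

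Let $V$ belong to the given family. Then $R'=\frac12(R+VR)$ lies in $\mathcal N_R$, so $R\in\mathcal N_{R'}$ by minimality. Hence

$$\|R'x-z_0\|=\|Rx-z_0\|\ge\|VRx-z_0\|.$$

Strict convexity gives $VRx=Rx$. Thus $R$ maps $C$ into $K$. □

**Lemma 2.4** ([22]) *Let $K$ be a nonempty closed subset of $E$, let $\varphi:K\to[0,\infty)$ be continuous, and let $\varepsilon>0$. There is $z\in K$ such that $\varphi(y)\ge\varphi(z)-\varepsilon\|y-z\|$ for all $y\in K$.*

**Lemma 2.5** ([23]) *Suppose that $0\le s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\delta_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$ and $\delta_n\to0$. Then $s_n\to0$.*

We now specify the methods to which the divergence theorem applies.

**Definition 2.1** A *convex scheme* $W$ is a finite array of nonnegative numbers $c_l$ and $\pi_{lm}$, where $0\le l\le N$ and $1\le m\le N$, with two properties:

- $c_l+\sum_m\pi_{lm}=1$ for every $l$;
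- the powers of $\Pi=(\pi_{lm})_{l,m=1}^N$ tend to zero.

For a nonexpansive mapping $T:C\to C$ and $u\in C$, its *output* is $W(T,u)=v_0$, where

$$v_l=c_lu+\sum_{m=1}^N\pi_{lm}Tv_m,\qquad0\le l\le N. \tag{2.3}$$

A *convex method* is a sequence $\{W_n\}$ of convex schemes.

System (2.3) has a unique solution in $C^{N+1}$. Indeed, its last $N$ equations define a self-mapping of $C^N$, some power of which is a contraction for the maximum norm. The definition covers any prescribed finite sequence of convex combinations, evaluations of $T$, and evaluations of resolvents $T_r$, starting from $u$.

Our test problem is posed on the Euclidean rectangle $C_*=[0,1]\times[0,\frac12]$:

$$T_*(a,\beta)=\bigl(0,\ \beta+a^2(\tfrac12-\beta)\bigr),\qquad u_*=(1,0).$$

The gradient of the second component has squared length at most $a^2+(1-a^2)^2\le1$. Thus $T_*$ is a nonexpansive self-mapping of $C_*$. Its fixed point set is $\{0\}\times[0,\frac12]$, and the fixed point nearest to $u_*$ is the origin.

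**Definition 2.2** Let $\operatorname{err}(W)$ be the Euclidean length of $W(T_*,u_*)$. A convex method $\{W_n\}$ is *consistent* if $\operatorname{err}(W_n)\to0$.

Every convex method that always finds the nearest fixed point in the Euclidean plane is consistent.

## 3 Main results

For Proposition 3.1 and Theorem 3.1, the standing hypotheses are:

- $E$ is a smooth reflexive real Banach space;
- $C$ is a nonempty closed convex subset of $E$;
- $K\subset C$ admits a nonexpansive retraction $R_0:C\to K$.

The set $K$ is closed, but it need not be convex. For $x\in C$ and $z\in K$, put

$$\sigma(x,z)=\sup_{q\in K}\langle x-z,j(q-z)\rangle.$$

Then

$$0\le\sigma(x,z)\le\|x-z\|,\qquad\sigma\bigl(z+h(x-z),z\bigr)=h\sigma(x,z)\quad(0\le h\le1). \tag{3.1}$$

We first replace $R_0$ by a better retraction.

**Proposition 3.1** *There is a nonexpansive retraction $R:C\to K$ such that*

$$\|Rx-z\|\le\sigma(x,z),\qquad\forall x\in C,\ z\in K. \tag{3.2}$$

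*Proof* Take finitely many pairs $(x_i,z_i)\in C\times K$, and write $\sigma_i=\sigma(x_i,z_i)$. The function

$$\Phi(S)=\sum_i\bigl[(\|Sx_i-z_i\|-\sigma_i)^+\bigr]^2$$

is lower semicontinuous on the compact set $\mathcal N(K)$, so it has a minimizer $S$. Since $\Phi(R_0S)\le\Phi(S)$, we may assume that every $p_i=Sx_i$ belongs to $K$.

Put $\lambda_i=(\|p_i-z_i\|-\sigma_i)^+$, and let $S_s=(1-s)S+sI\in\mathcal N(K)$ for $0\le s\le1$. If $\lambda_i=0$, the $i$th term of $\Phi(S_s)$ is $O(s^2)$. If $\lambda_i>0$, then $p_i\ne z_i$, and

$$\frac{d}{ds}\Big|_{s=0}\|S_sx_i-z_i\|
=\langle x_i-z_i,j(p_i-z_i)\rangle-\|p_i-z_i\|\le-\lambda_i,$$

because $p_i\in K$. Minimality of $S$ therefore gives

$$0\le\frac{d}{ds}\Big|_{s=0+}\Phi(S_s)\le-2\sum_i\lambda_i^2.$$

Hence all $\lambda_i$ vanish.

The closed sets $\{S\in\mathcal N(K):\|Sx-z\|\le\sigma(x,z)\}$ thus have the finite intersection property. Choose $S$ in all of them and put $R=R_0S$. □

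**Theorem 3.1** *Let $E$ be a smooth reflexive Banach space with the Kadec–Klee property. Then every nonexpansive retract $K$ of a nonempty closed convex set $C\subset E$ is a sunny nonexpansive retract of $C$.*

*Proof* Fix $u\in C$, and let $R$ be given by Proposition 3.1. For $0<h<1$, define

$$U_hp=R\bigl(p+h(u-p)\bigr),\qquad p\in K.$$

This is a contraction of $K$ with constant $1-h$. Put $h_n=2^{-n}$, and let $p_n$ be the fixed point of $U_{h_n}$. For $q\in K$ we have $\|p_n-q\|\le\|u-q\|$, so $M=\sup_n\|u-p_n\|$ is finite.

For $p,q\in K$, set

$$g_q(p,h)=\bigl\langle u-p,\ j\bigl(p-q+h(u-p)\bigr)\bigr\rangle.$$

The function $g_q$ is continuous at $(z,0)$ whenever $z\ne q$. Since $R$ is nonexpansive and fixes $q$, (2.1) gives

$$\|U_hp-q\|\le\|p-q\|+hg_q(p,h). \tag{3.3}$$

The proof has three steps.

Step 1. *Short orbits have relatively compact difference quotients.*

Fix $z\in K$ and write $\sigma=\sigma(u,z)$. For $n\ge i\ge1$, put

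$$y_{i,n}=U_{h_n}^{\,2^{n-i}}z,\qquad d_{i,n}=\frac{y_{i,n}-z}{h_i}.$$

We claim that, for every choice of integers $n_i\ge i$, the sequence $\{d_{i,n_i}\}$ has a strongly convergent subsequence.

By (3.1) and (3.2), $\|U_hz-z\|\le h\sigma$. Since $U_h$ is nonexpansive,

$$\|U_h^lz-z\|\le lh\sigma\quad(l\ge0),\qquad\text{and hence}\qquad\|d_{i,n}\|\le\sigma. \tag{3.4}$$

Pass to a subsequence along which $d_{i,n_i}\rightharpoonup d$, and fix $q\in K\setminus\{z\}$. The orbit from $z$ to $y_{i,n_i}$ stays within distance $h_i\sigma$ of $z$, and its step parameter is at most $h_i$. Summing (3.3) along this orbit and using continuity of $g_q$ at $(z,0)$, we get

$$\|y_{i,n_i}-q\|\le\|z-q\|+h_i\bigl(\langle u-z,j(z-q)\rangle+o(1)\bigr).$$

On the other hand, (2.1) gives

$$\|y_{i,n_i}-q\|\ge\|z-q\|+h_i\langle d_{i,n_i},j(z-q)\rangle.$$

Compare these inequalities, divide by $h_i$, and pass to the limit. Since $j$ is odd,

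$$\|d\|\ge\langle d,j(q-z)\rangle\ge\langle u-z,j(q-z)\rangle.$$

This also holds for $q=z$. Taking the supremum over $q\in K$ gives $\|d\|\ge\sigma$. By (3.4) and weak lower semicontinuity, $\|d_{i,n_i}\|\to\|d\|$ along the subsequence. The Kadec–Klee property proves the claim.

Step 2. *The sequence $\{p_n\}$ has a strongly convergent subsequence.*

Suppose not. Then there are $\delta>0$ and an infinite set $\Lambda\subset\mathbb N$ such that $\|p_n-p_m\|\ge2\delta$ for distinct $n,m\in\Lambda$. The function

$$\varphi(y)=\liminf_{n\in\Lambda}\|y-p_n\|,\qquad y\in K,$$

is 1-Lipschitz and satisfies $\varphi\ge\delta$. Choose $0<\varepsilon\le\frac14$ with $4\varepsilon(1+M)<\delta$, and take $z\in K$ as in Lemma 2.4. We use the notation of Step 1 for this $z$. Note that

$$\sigma\le\|u-z\|\le M+\varphi(z).$$

Choose an infinite set $\Lambda'\subset\Lambda$ along which $\|z-p_n\|\to\varphi(z)$.

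For some $i$, some closed ball of radius $\varepsilon/2$ contains $d_{i,n}$ for infinitely many $n\in\Lambda'$. Otherwise we could choose $n_i\ge i$ successively so that the vectors $d_{i,n_i}$ have mutual distances greater than $\varepsilon/2$, contrary to Step 1.

Fix this $i$, and let $\Lambda''\subset\Lambda'$ be the corresponding infinite set of indices. Take $m\in\Lambda''$ and put $y=y_{i,m}\in K$. Since $p_n$ is fixed by $U_{h_n}$, for $n\in\Lambda''$ we have

$$\|y-p_n\|\le\varepsilon h_i+\|y_{i,n}-p_n\|
\le\varepsilon h_i+(1-h_n)^{h_i/h_n}\|z-p_n\|.$$

Now $(1-h_n)^{h_i/h_n}\le e^{-h_i}\le1-h_i/2$ and $\|y-z\|\le h_i\sigma$. By the choice of $z$,

$$\varphi(z)-\varepsilon h_i\sigma\le\varphi(y)\le\varepsilon h_i+(1-h_i/2)\varphi(z).$$

It follows that $\varphi(z)\le2\varepsilon(1+M+\varphi(z))$. Thus $\varphi(z)\le4\varepsilon(1+M)<\delta$, a contradiction.

Step 3. *Conclusion.*

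Let $p\in K$ be the limit of a subsequence of $\{p_n\}$. By (3.3), $g_q(p_n,h_n)\ge0$ for all $q\in K$. For $q\ne p$, passage to the limit gives $\langle u-p,j(p-q)\rangle\ge0$. Hence $p$ satisfies (2.2) for $x=u$. Since $u$ was arbitrary, Lemma 2.1 applies. □

In the next three corollaries, $E$ is smooth, reflexive and strictly convex, and has the Kadec–Klee property. They therefore hold in every smooth uniformly convex space.

**Corollary 3.1** *The common fixed point set of any family of continuous pseudocontractive self-mappings of $C$, if nonempty, is a sunny nonexpansive retract of $C$.*

*Proof* Replace the mappings by their resolvents using Lemma 2.2. Then apply Lemma 2.3(ii) and Theorem 3.1. □

**Corollary 3.2** *Let $F:E\to E$ be continuous and accretive, and let $T:E\to E$ be continuous and pseudocontractive, with $\Omega=F^{-1}(0)\cap\operatorname{Fix}(T)\ne\emptyset$. Let $A$ be strongly positive with constant $\overline\gamma$, and let $f:E\to E$ be a contraction with constant $k$. If $\mu\ge0$ and $0<\gamma k<1+\mu\overline\gamma$, then (1.5) has a unique solution in $\Omega$ for every $u\in E$.*

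*Proof* Corollary 3.1, applied to $T$ and $I-F$, gives a sunny nonexpansive retraction $Q:E\to\Omega$. Put $\overline A=I+\mu A$. For $t>0$, strong positivity gives

$$\|(I+t\overline A)v\|\ge\bigl(1+t(1+\mu\overline\gamma)\bigr)\|v\|.$$

Taking $v=(I-t\overline A)x$, we obtain

$$\|I-t\overline A\|\le\frac{1+t^2\|\overline A\|^2}{1+t(1+\mu\overline\gamma)}.$$

Hence $\|I-t\overline A\|+t\gamma k<1$ for small $t>0$. For such $t$, the mapping $x\mapsto Q\bigl(x+t(u+\gamma fx-\overline Ax)\bigr)$ is a contraction. By Lemma 2.1, its fixed points are exactly the solutions of (1.5). □

**Corollary 3.3** *Let $T:C\to C$ be nonexpansive with a fixed point, and let $Q$ be the sunny nonexpansive retraction onto $\operatorname{Fix}(T)$. For each $u\in C$, there are convex schemes $W_n$, depending on $T$ and $u$, such that $W_n(T,u)\to Qu$.*

*Proof* The set of all outputs $W(T,u)$ contains $u$. It is convex, as one sees by placing two systems (2.3) side by side. It is invariant under $T$, since the old output can be added as a new unknown. Its closure $O$ has the same properties.

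Let $p$ be the unique point of $O$ nearest to $Qu$. Since $\|Tp-Qu\|\le\|p-Qu\|$, we have $Tp=p$. Minimality of $p$ and Lemma 2.1 give

$$\langle u-p,J(p-Qu)\rangle\ge0\ge\langle u-Qu,J(p-Qu)\rangle.$$

Subtraction yields $p=Qu$. □

We next show that the dependence on the data in Corollary 3.3 cannot be removed.

Fix $0<\kappa\le\frac12$. Let $e_0,e_1,\dots$ be the standard basis of $\ell_2$, with the usual inner product $(\cdot,\cdot)$ and norm $|\cdot|$. Put $Y=e_0^\perp$, and define $B$ on $Y$ by $Be_\nu=\kappa4^{-\nu}e_\nu$. For $x=ae_0+y$ with $y\in Y$, set

$$\|x\|^2=|x|^2+\sqrt{(By,y)^2+\kappa^2a^2|x|^2}. \tag{3.5}$$

Let $E_0=(\ell_2,\|\cdot\|)$. Let $E_1=E_0\oplus\mathbb Rb$, where $b$ is a new unit vector orthogonal to $\ell_2$, with

$$\|x+\lambda b\|^2=\|x\|^2+\lambda^2.$$

To treat both spaces together, we put $b=0$ in $E_0$. Write $Z=Y+\mathbb Rb$, extend $B$ by $Bb=0$, and let $D=(I+B)^{-1/2}$ on $Z$. For $w\in Z$ we have $\|w\|^2=|w|^2+(Bw,w)$, and therefore

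$$\|Dw\|=|w|. \tag{3.6}$$

**Proposition 3.2** *Let $E$ be $E_0$ or $E_1$.*

(i) *$E$ is a uniformly convex Banach space, and $|x|^2\le\|x\|^2\le(1+2\kappa)|x|^2$.*

(ii) *The norm of $E$ is Fréchet differentiable. The norm of $E_0$ is real analytic away from the origin.*

(iii) *Suppose that $\psi:\mathbb R\to Y$ is $\frac\kappa2$-Lipschitz and $P:Z\to Z$ is nonexpansive, both for $|\cdot|$. Then*

$$T(ae_0+w)=DP\bigl(w+\psi(a)\bigr),\qquad a\in\mathbb R,\ w\in Z, \tag{3.7}$$

*is nonexpansive on $E$.*

*Proof* (i) The two bounds follow directly from (3.5). On $E_0$, $\|x\|^2$ is the supremum of the quadratic forms

$$G_{s,v}(x)=|x|^2+s(By,y)+\kappa a\,(x,v),\qquad s\ge0,\quad v\in\ell_2,\quad s^2+|v|^2\le1.$$

Each satisfies $G_{s,v}(x)\ge(1-\kappa)|x|^2\ge\frac14\|x\|^2$. Thus $\|\cdot\|$ is a supremum of Hilbert norms, and so it is a norm. Apply the parallelogram identity to each form and take the supremum. This gives

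$$\Bigl\|\frac{x+x'}2\Bigr\|^2\le\frac12\|x\|^2+\frac12\|x'\|^2-\frac1{16}\|x-x'\|^2.$$

The same inequality follows in $E_1$, and it implies uniform convexity.

(ii) The expression under the square root in (3.5) is a continuous polynomial. It is positive for $x\ne0$, since $B$ is positive and injective on $Y$. This proves analyticity. The squared norm of $E_0$ is also Fréchet differentiable at zero, so the squared norm of $E_1$ is Fréchet differentiable everywhere.

(iii) Let $x=ae_0+y+\lambda b$, and let $v\in Y$ satisfy $|v|\le\kappa|a|/2$. Then

$$|y+\lambda b+v|^2\le|y+\lambda b|^2+\kappa|a||y|+a^2\le\|x\|^2.$$

Apply this to the difference of two points, with $v$ the corresponding difference of values of $\psi$, and use (3.6). □

The following explicit example already disproves Reich's theorem in $E_0$.

**Example 3.1** For integers $\nu\ge1$ and $0\le s\le1$, put

$$\zeta(\nu+s)=\cos(\pi s/2)\,e_\nu+\sin(\pi s/2)\,e_{\nu+1}.$$

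Let $\psi(a)=\frac\kappa4a\,\zeta(1-\log a)$ for $0<a\le1$. Put $\psi(a)=0$ for $a\le0$ and $\psi(a)=\psi(1)$ for $a\ge1$. The Lipschitz constant of $\psi$ is at most $\frac\kappa4\sqrt{1+\pi^2/4}<\frac\kappa2$. Hence (3.7), with $P=I$, defines a nonexpansive mapping of $E_0$ whose only fixed point is $0$.

Let $x_t$ be the path (1.1) with $u=e_0$. Put $q_t=\psi(t)/t$ and $\overline x_t=tu+(1-t)q_t$. Then $T\overline x_t=Dq_t$, so

$$\|x_t-\overline x_t\|\le(1-t)\|x_t-\overline x_t\|+\|Dq_t-q_t\|.$$

The vector $q_t$ has Hilbert norm $\kappa/4$ and is supported on indices $\nu>\log(1/t)$. Thus $\|Dq_t-q_t\|\le t^{\log4}=o(t)$. It follows that $\|x_t-\overline x_t\|\to0$, and

$$\lim_{t\to0}\|x_t\|=\frac\kappa4>0.$$

To pass from one path to all consistent methods, we show that each of them is attracted to any point that imitates $Qu$ on a short segment.

**Proposition 3.3** *For every convex scheme $W$, there is a constant $L(W)$ with the following property. Let $T:C\to C$ be nonexpansive in any Banach space, let $u,q\in C$, and let $0<\overline s\le1$. If*

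$$\bigl\|T\bigl(q+s(u-q)\bigr)-q\bigr\|\le\eta,\qquad0\le s\le\overline s, \tag{3.8}$$

*then*

$$\|W(T,u)-q\|\le\frac{3\operatorname{err}(W)}{\overline s^{\,2}}\|u-q\|+L(W)\eta.$$

*Proof* The matrix $(I-\Pi)^{-1}=\sum_{n\ge0}\Pi^n$ has nonnegative entries. Put

$$(\omega_1,\dots,\omega_N)=(\pi_{01},\dots,\pi_{0N})(I-\Pi)^{-1},\qquad L(W)=\sum_m\omega_m.$$

For real numbers $\xi_l$ and $g_m$, we have the implication

$$\xi_l\le\sum_m\pi_{lm}(\xi_m+g_m)\quad(0\le l\le N)\quad\Longrightarrow\quad\xi_0\le\sum_m\omega_mg_m. \tag{3.9}$$

Indeed, the inequalities with $l\ge1$ give $\xi+g\le(I-\Pi)^{-1}g$ coordinatewise, and we substitute this into the inequality with $l=0$. By changing signs, (3.9) also holds with both inequalities reversed.

Consider first the test problem. The solution of (2.3) has the form $v_l=(c_l,\beta_l)$, where

$$\beta_l=\sum_m\pi_{lm}\bigl(\beta_m+c_m^2(\tfrac12-\beta_m)\bigr)\le\tfrac12(1-c_l).$$

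Thus $\frac12-\beta_m\ge c_m/2$, and so $\beta_l\ge\sum_m\pi_{lm}(\beta_m+c_m^3/2)$. The reversed form of (3.9) gives $\beta_0\ge\frac12\sum_m\omega_mc_m^3$. Consequently,

$$c_0+\sum_m\omega_mc_m^3\le3\operatorname{err}(W). \tag{3.10}$$

Now let $v_l$ solve (2.3) for $T$ and $u$, and put

$$\overline v_l=q+c_l(u-q)=c_lu+\sum_m\pi_{lm}q.$$

The numbers $\xi_l=\|v_l-\overline v_l\|$ and $g_m=\|T\overline v_m-q\|$ satisfy the hypothesis of (3.9). If $c_m\le\overline s$, then $g_m\le\eta$. Otherwise, nonexpansiveness and (3.8) at $s=0$ give $g_m\le\eta+c_m\|u-q\|$. In both cases,

$$g_m\le\eta+\overline s^{\,-2}c_m^3\|u-q\|.$$

Since $\|v_0-q\|\le\xi_0+c_0\|u-q\|$, the conclusion follows from (3.9) and (3.10). □

**Theorem 3.2** *Let $\{W_n\}$ be a consistent convex method, and let $u=e_0$.*

(i) *There is a nonexpansive mapping $T:E_0\to E_0$, with bounded range and a unique fixed point, such that $\{W_n(T,u)\}$ does not converge strongly.*

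(ii) *There is a nonexpansive mapping $T:E_1\to E_1$, with bounded range and a line segment as its fixed point set, such that $\{W_n(T,u)\}$ does not converge weakly.*

*In each space, one mapping can be chosen to serve any given countable collection of consistent convex methods.*

*Proof* We treat both spaces together, in four steps.

Step 1. *Choice of scales.*

Put $s_1=1$ and $n_0=\nu_0=0$. Given $s_i$, use consistency to choose $n_i>n_{i-1}$ with

$$\operatorname{err}(W_{n_i})\le s_i^2/i. \tag{3.11}$$

Then choose $0<s_{i+1}\le s_i/2$ and an integer $\nu_i>\nu_{i-1}$ such that $\eta_i=s_{i+1}+4^{-\nu_i}$ satisfies

$$L(W_{n_i})\eta_i\le1/i. \tag{3.12}$$

For countably many methods, impose (3.11) and (3.12) on the first $i$ of them at stage $i$.

Step 2. *The mapping and its fixed points.*

Put $\rho=\kappa/6$ and

$$q_i=\rho\bigl(e_{\nu_i}+(-1)^ib\bigr).$$

Let $\Delta$ be the closed convex hull of $\{q_i\}$, and let $P$ be the metric projection of the Hilbert space $(Z,|\cdot|)$ onto $\Delta$. Define $\chi(s)=3\rho e_{\nu_i}$ on $(s_{i+1},s_i]$ and $\chi(s)=0$ outside $(0,1]$. Then $\psi(a)=\int_0^a\chi(s)\,ds$ is $\frac\kappa2$-Lipschitz. By Proposition 3.2, the mapping $T$ in (3.7) is nonexpansive. Its range lies in the bounded set $D\Delta$.

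We have $q_{2i}\rightharpoonup\rho b$ and $q_{2i+1}\rightharpoonup-\rho b$. Hence $\Delta\cap\mathbb Rb=[-\rho b,\rho b]$. In particular $0\in\Delta$, and $T$ fixes every point of this segment.

Conversely, suppose that $x=Tx$. Then $x\in Z$, $x=DPx$, and

$$|x|=|DPx|\le|Px|\le|x|.$$

Equality $|Dw|=|w|$ holds only for $w\in\mathbb Rb$. Thus $x=Px\in\Delta\cap\mathbb Rb$, and

$$\operatorname{Fix}(T)=[-\rho b,\rho b].$$

Step 3. *Each $q_i$ satisfies (3.8) with $\overline s=s_i$ and $\eta=\eta_i$.*

For $l\ne i$,

$$(3\rho e_{\nu_i}-q_i,\ q_l-q_i)=\rho^2\Bigl(-2+\bigl(1-(-1)^{i+l}\bigr)|b|^2\Bigr)\le0.$$

The variational characterization of the metric projection gives

$$P\bigl((1-s)q_i+3\rho se_{\nu_i}\bigr)=q_i,\qquad s\ge0.$$

On $[0,s_i]$, the function $\chi$ differs from $3\rho e_{\nu_i}$ only on $[0,s_{i+1}]$. Therefore

$$|\psi(s)-3\rho se_{\nu_i}|\le6\rho s_{i+1}\le s_{i+1},\qquad0\le s\le s_i.$$

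Since $q_i+s(u-q_i)=se_0+(1-s)q_i$, it follows from (3.6) that

$$\bigl\|T\bigl(q_i+s(u-q_i)\bigr)-Dq_i\bigr\|\le s_{i+1},\qquad0\le s\le s_i.$$

Finally, $\|Dq_i-q_i\|=|q_i-D^{-1}q_i|\le4^{-\nu_i}$. Adding these estimates proves the claim.

Step 4. *Divergence.*

We have $\|u-q_i\|\le2$. Proposition 3.3, (3.11) and (3.12) give

$$\|W_{n_i}(T,u)-q_i\|\le7/i.$$

The points $q_i$ have mutual distances at least $\sqrt2\rho$, which proves (i). In $E_1$, the outputs have the two distinct weak cluster points $\rho b$ and $-\rho b$, which proves (ii). □

By Corollary 3.1, the sunny nonexpansive retraction $Q$ onto a nonempty set $\operatorname{Fix}(T)$ exists in both spaces. No single convex method computes it.

**Corollary 3.4** *Consider all triples $(C,T,u)$ in which $C$ is closed and convex, $T:C\to C$ is nonexpansive with a fixed point, and $u\in C$. No convex method converges strongly to $Qu$ for all such triples in $E_0$. No convex method converges weakly to $Qu$ for all such triples in $E_1$.*

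*Proof* By (3.6), both spaces contain a Euclidean plane, and hence a copy of the test problem. A method with either property would be consistent, contrary to Theorem 3.2. □

We now return to the four methods of the introduction.

**Corollary 3.5** *Take $\mu=0$, $f=0$, $F=0$ and $u=e_0$. Fix any parameters $\alpha_n\in[0,1]$ and $r_n,r_t>0$ such that*

$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\liminf_{n\to\infty}r_n>0,\qquad\liminf_{t\to0}r_t>0.$$

*There is a nonexpansive self-mapping of $E_0$ with a fixed point for which none of (1.1)–(1.4) converges strongly. There is such a mapping of $E_1$ for which none of them converges weakly. For the explicit methods, this holds for every initial point.*

*Proof* We check that all four give consistent convex methods.

In (1.3), the point $z=T_{r_t}x_t$ satisfies

$$z=su+(1-s)Tz,\qquad s=\frac{t}{t+r_t},\qquad x_t=tu+(1-t)z.$$

In (1.1), the same equation for $z$ holds with $z=x_t$ and $s=t$. Each is therefore a convex scheme with $N=1$, and $s\to0$ as $t\to0$. For the test problem, $z=(s,\beta)$ with $\beta\le(1-s)\beta+s^2/2$. Hence $\beta\le s/2$. Restricting to $t=1/n$, $n\ge2$, gives consistent methods.

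In (1.2) and (1.4), the distance between two orbits tends to zero because $\sum\alpha_n=\infty$. We may thus assume that $x_0=u$. Every iterate is then the output of a convex scheme whose matrix $\Pi$ is triangular, with diagonal entries $0$ or $r_n/(1+r_n)$.

For the test problem, write $x_{n+1}=\alpha_nu_*+(1-\alpha_n)z_n$. Let $a_n$ and $a_n'$ be the first coordinates of $x_n$ and $z_n$. Then $a_n'=0$ for (1.2), and $a_n'=a_n/(1+r_n)$ for (1.4). Since $a_{n+1}\le\alpha_n+a_n'$, both $a_n$ and $a_n'$ tend to zero.

The convex function $V(a,\beta)=a^2+\beta$ satisfies $V(T_*x)\le V(x)$ on $C_*$. Hence $V(z_n)\le V(x_n)$; in the resolvent case this follows from $(1+r_n)z_n=x_n+r_nT_*z_n$. Therefore

$$V(x_{n+1})\le(1-\alpha_n)V(x_n)+\alpha_n(\alpha_n+2a_n').$$

Lemma 2.5 gives $x_n\to(0,0)$. Now apply Theorem 3.2 to the four methods together. □

**Remark 3.1** (1) Uniform Gâteaux differentiability in the convergence theorems of [8–10] cannot be replaced by Fréchet differentiability, or even by real analyticity away from the origin, although the space is uniformly convex. Since $\kappa$ is arbitrary, the conclusions of [6] can be destroyed by an arbitrarily small change of the Hilbert norm that keeps it smooth and uniformly convex.

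(2) By [16], the iteration $x_{n+1}=\frac12(x_n+Tx_n)$ converges weakly in $E_1$ for every nonexpansive $T:E_1\to E_1$ with a fixed point. Thus consistency cannot be omitted from Theorem 3.2(ii). In this space, anchored methods can lose the weak convergence that Mann's iteration has.

(3) Theorem 3.2 does not cover methods that use projections or the duality mapping, or whose coefficients are chosen from $T$. Corollary 3.3 shows that suitable data-dependent coefficients exist, but it gives no rule for finding them.

(4) The Kadec–Klee property is used only at the end of Step 1 of Theorem 3.1. We do not know whether that theorem holds in every smooth reflexive space.
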